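\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{\bf Example}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dO}{\partial\Omega}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Global Stabilization of the 2D Viscous Burgers' Equation under Unknown Forcing by Local Neumann Boundary Feedback: A Two-Point Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cubic Neumann feedback law is known to stabilize small steady states of the 2D forced viscous Burgers' equation. It is local, and it uses only the boundary values of the steady state. We determine exactly which local laws, with positive locally Lipschitz gain, globally stabilize every smooth steady state with given boundary values. The domain is smooth and simply connected, and its boundary contains no segment parallel or perpendicular to the direction of convection. The answer is an explicit inequality between pairs of boundary points. It holds if and only if all these closed loop systems share a weighted $L^1$ Lyapunov functional. When it fails, we construct a steady state that is not stabilized. When it holds, the best decay exponent valid for all these steady states is an infimum of one dimensional Robin eigenvalues. As examples, we show that no linear local law has this property, we find sharp thresholds for the coefficients of the cubic law, and we exhibit stabilizing laws that let mass flow into the domain.
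\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb{R}^2$ be a smooth bounded domain with outward normal $n$, let $\nu>0$ and let $\one=(1,1)$. We study the control problem
\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot\one)=f^\infty(x)\qquad\text{in }\Omega\times(0,\infty),\label{e1}\\
&\partial_nu=v_2\qquad\text{on }\dO\times(0,\infty),\qquad u(0)=u_0.\label{e2}
\end{align}
The input $v_2$ should drive $u$ to a steady state $U$, that is, to a solution of
\begin{equation}\label{steady}
-\nu\Delta U+U(\nabla U\cdot\one)=f^\infty\quad\text{in }\Omega,\qquad \partial_nU=0\quad\text{on }\dO.
\end{equation}

Riccati based feedback gives local stabilization of nonconstant steady states; see \cite{TBR} for boundary control and \cite{Akram} for interior control. In one dimension, Krstic \cite{Krstic} and Balogh and Krstic \cite{BK} stabilized constant states globally by nonlinear boundary feedback. Kundu and Pani \cite{KP1,KP2} analysed the finite element approximation of such laws and extended them to two dimensions. Time stepping schemes and memory terms are treated in \cite{SK1,SK2}. The work closest to ours is \cite{KP}. There a nonconstant steady state with small gradient is globally stabilized by
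\begin{equation}\label{KPlaw}
\nu v_2=-\Big(c_0+\nu+2|U|+\frac{2}{9c_0}w^2\Big)w,\qquad w=u-U,\quad c_0>0.
\end{equation}
These global results come from an $L^2$ energy estimate, and they give sufficient conditions for a particular law.

The law \eqref{KPlaw} uses neither the force nor the interior values of $U$. Thus one controller is applied to all steady states with the same boundary values. This raises a question which, to our knowledge, has not been asked: \emph{which laws of this kind stabilize all of them?} For $a\in C^\infty(\dO)$, put
\[
\cS_a=\{U\in C^\infty(\Ob):\ U=a\ \text{ and }\ \partial_nU=0\ \text{ on }\dO\}.
\]
Each $U\in\cS_a$ solves \eqref{steady} for exactly one smooth force. A \emph{local law} is $\nu v_2=-G(x,w)w$, where the gain $G$ is positive and locally Lipschitz. The closed loop system for $w=u-U$ is
\begin{align}
&w_t-\nu\Delta w+\one\cdot\nabla\Big(Uw+\frac12w^2\Big)=0\qquad\text{in }\Omega\times(0,\infty),\label{w1}\\
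&\nu\,\partial_nw+G(x,w)w=0\qquad\text{on }\dO\times(0,\infty),\qquad w(0)=w_0.\label{w2}
\end{align}
The total outward flux of $w$, diffusive and convective, is $K(x,w)w$, where
\begin{equation}\label{K}
K(x,s)=G(x,s)+(\one\cdot n(x))\Big(a(x)+\frac s2\Big).
\end{equation}
Define
\begin{equation}\label{kappa}
\kappa_\theta(x)=\inf_{s\ge0}K(x,\theta s)\in[-\infty,\infty),\qquad\theta\in\{-1,0,1\}.
\end{equation}
Let $y=(x_2-x_1)/\sqrt2$ be the coordinate across the direction of convection, and let $n_y=n\cdot\nabla y$. Call a pair $p,q\in\dO$ \emph{linked} if $n_y(p)<0<n_y(q)$ and one can pass from $p$ to $q$ inside $\Omega$ without decreasing $y$; the precise definition is in Section 2.

We answer the question when $\Omega$ is simply connected and $\dO$ contains no segment parallel or perpendicular to $\one$. By Theorem \ref{main}, a local law globally stabilizes every $U\in\cS_a$ if and only if, for $\theta=\pm1$ and every linked pair, the numbers
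\begin{equation}\label{lab}
\ell=y(q)-y(p),\qquad\alpha=\frac{\kappa_\theta(p)}{|n_y(p)|},\qquad\beta=\frac{\kappa_\theta(q)}{|n_y(q)|}
\end{equation}
are finite and satisfy
\begin{equation}\label{test}
\nu+\ell\alpha>0,\qquad\nu(\alpha+\beta)+\ell\alpha\beta\ge0.
\end{equation}
This is also equivalent to the existence of one weighted $L^1$ Lyapunov functional for all $U\in\cS_a$. The condition is not pointwise: inflow at $p$ can be compensated by outflow at $q$. When it holds, Theorem \ref{rate} gives the exact worst decay exponent over $\cS_a$. For the law \eqref{KPlaw} on a convex domain of this class, the worst exponent over all smooth steady states depends on $\Omega$ only through its width across the direction $\one$.

Several of our tools are borrowed. The $L^1$ contraction of viscous conservation laws was used for stabilization by interior controls in \cite{Sh,DS}. Positive supersolutions are the classical means of bounding a principal eigenvalue from below \cite{BNV}. Principal eigenvalues are minimized over drifts of bounded size and free direction in \cite{HNR,HR}; here the direction is fixed, the size is free, and the problem is nonlinear. Common linear Lyapunov functions for finite dimensional positive systems are characterized in \cite{MS,FV}. The main new step is the proof of necessity. From a violation of \eqref{test} at two points and two amplitudes, it produces a smooth steady state for which the nonlinear closed loop system has a positive stationary subsolution.

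Section 2 fixes notation and collects preliminary results. Section 3 constructs the Lyapunov functional and proves stabilization. Section 4 constructs the unfavourable steady states and proves the two theorems. Section 5 works out examples.

\section{Notations and preliminary results}
We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(\Omega)$ and $L^2(\dO)$, and $\norm{\cdot}$ for the norm of $L^2(\Omega)$. We use the orthonormal coordinates $\xi=(x_1+x_2)/\sqrt2$ and $y$, and we put
\[
D=\one\cdot\nabla=\sqrt2\,\partial_\xi,\qquad b=\one\cdot n=\sqrt2\,n_\xi.
\]
Lines parallel to $\one$ are called horizontal, and ``up'' means increasing $y$. A \emph{chord} is a connected component of the intersection of $\Omega$ with a horizontal line. Generic positive constants $C$ and $c$ may depend on $\Omega,\nu,a,G$ and $U$. The following assumptions hold throughout.

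\medskip\noindent
Assumption {\bf(A1)}. The domain $\Omega$ is bounded, simply connected and of class $C^\infty$, and $\dO$ contains no horizontal or vertical segment.

\smallskip\noindent
Assumption {\bf(A2)}. The function $a$ belongs to $C^\infty(\dO)$, and $G:\dO\times\mathbb{R}\to(0,\infty)$ is locally Lipschitz.

\medskip
Smooth strictly convex domains and simply connected domains with analytic boundary satisfy (A1). Under (A1), the sets $\{n_\xi\ne0\}$ and $\{n_y\neq0\}$ are open and dense in $\dO$. Each $\kappa_\theta$ is an infimum of continuous functions, so it is upper semicontinuous and bounded above.

For $U\in\cS_a$ and $\theta\in\{-1,0,1\}$, consider the problem
\begin{equation}\tag{$P_\theta$}
w_t-\nu\Delta w+D\Big(Uw+\frac\theta2w^2\Big)=0\ \text{ in }\Omega,\qquad\nu\,\partial_nw+G(x,\theta w)w=0\ \text{ on }\dO.
\end{equation}
Then $(P_1)$ is the closed loop system and $(P_0)$ is its linearization. Moreover, $w$ solves $(P_1)$ if and only if $-w$ solves $(P_{-1})$. The weak form of $(P_\theta)$ is
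\begin{equation}\label{weak}
(w_t,v)+\nu(\nabla w,\nabla v)-\Big(Uw+\frac\theta2w^2,Dv\Big)+\langle K(\cdot,\theta w)w,v\rangle=0\qquad\forall\,v\in H^1(\Omega).
\end{equation}

We recall some standard facts.

\smallskip\noindent
{\bf Local theory} (see \cite{LSU,Lieb}). For $w_0\in C(\Ob)$, problem $(P_\theta)$ has a unique maximal solution in $C([0,T);C(\Ob))\cap L^2_{\rm loc}([0,T);H^1(\Omega))$. It is obtained by contraction from the Neumann heat kernel, and it depends continuously on $w_0$ in the maximum norm on compact time intervals. If it is bounded, then $T=\infty$ and its orbit is relatively compact in $C(\Ob)$.

\smallskip\noindent
{\bf Comparison principle} (see \cite{Lieb}). A subsolution and a supersolution of $(P_\theta)$ that are ordered at $t=0$ remain ordered. If $w_0\ge0$ and $w_0\not\equiv0$, then $w>0$ on $\Ob\times(0,T)$.

\smallskip\noindent
{\bf Trace and Nash inequalities.} For $v\in H^1(\Omega)$,
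\begin{equation}\label{nash}
\norm{v}^2_{L^2(\dO)}\le C\norm{v}\norm{v}_{H^1},\qquad\norm{v}^2\le C\norm{v}_{L^1}\norm{v}_{H^1}.
\end{equation}

\noindent
{\bf Fursikov--Imanuvilov function} (see \cite{FI,Coron}). For every nonempty open set $B\subset\Omega$, there is $\eta\in C^\infty(\Ob)$ with $\nabla\eta\neq0$ on $\Ob\setminus B$ and $\partial_n\eta<0$ on $\dO$.

\subsection{Linked pairs and the two-point eigenvalue}
A boundary point is \emph{lower} if $n_y<0$ there, and \emph{upper} if $n_y>0$. A \emph{staircase} is a path made of finitely many horizontal segments, run in either direction, and vertical segments, run upwards. Let $P$ be an interior or lower point, and let $P'$ be an interior or upper point. We write $P\prec P'$ if some staircase from $P$ to $P'$ lies in $\Omega$, except for those end points that are on $\dO$, and is vertical near such end points.

A lower point $p$ and an upper point $q$ are \emph{linked} if $p\prec q$. This property persists under small displacements of $p$ and $q$ along $\dO$. If $\Omega$ is convex, it simply means $y(p)<y(q)$.

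\begin{lemma}\label{geo}
There is $c>0$ such that for every $P\in\Omega$ one can find $p,q\in\dO$ with $p\prec P\prec q$, $n_y(p)\le-c$ and $n_y(q)\ge c$.
\end{lemma}
\begin{proof}
By symmetry it is enough to find $p$. By compactness it is enough to find a uniform $c$ for the points $P\in\Omega$ near a given $P_*\in\Ob$.

Let $P_*\in\Omega$. By Sard's theorem, there is a point $P'$, close to $P_*$ and strictly lower, whose vertical line meets $\dO$ transversally. The first boundary point $p$ below $P'$ is a lower point, and $p\prec P$ for all $P$ near $P_*$.

If $P_*$ is a lower point, take for $p$ the first boundary point below $P$.

Finally, let $P_*\in\dO$ and $n_y(P_*)\ge0$. The vector $e=-n(P_*)-\frac12\nabla y$ satisfies $e\cdot\nabla y<0$ and $e\cdot n(P_*)<0$. Fix a small $t>0$. For $P\in\Omega$ near $P_*$, the segment from $P+te$ to $P$ lies in $\Omega$ and rises, so it can be replaced by a staircase. Now apply the first case at the interior point $P_*+te$.
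\end{proof}

For $\ell>0$ and $\alpha,\beta\in\mathbb{R}$, let
\[
\mu(\ell,\alpha,\beta)=\min\Big\{\nu\int_0^\ell(m')^2\,dy+\alpha m(0)^2+\beta m(\ell)^2:\ m\in H^1(0,\ell),\ \int_0^\ell m^2\,dy=1\Big\}.
\]
This is the first eigenvalue of the Robin problem
\begin{equation}\label{robin}
-\nu m_*''=\mu m_*,\qquad\nu m_*'(0)=\alpha m_*(0),\qquad-\nu m_*'(\ell)=\beta m_*(\ell),
\end{equation}
whose first eigenfunction $m_*$ is positive on $[0,\ell]$. The function $\mu$ is continuous, and it is nondecreasing in $\alpha$ and $\beta$. It tends to $-\infty$ with either of them, and we put $\mu=-\infty$ if $\alpha$ or $\beta$ equals $-\infty$.

\begin{lemma}\label{sturm}
Let $\alpha,\beta,\lambda\in\mathbb{R}$, and let $m$ solve $-\nu m''=\lambda m$, $m(0)=1$, $\nu m'(0)=\alpha$. Then $\mu(\ell,\alpha,\beta)\ge\lambda$ if and only if $m>0$ on $[0,\ell]$ and $\nu m'(\ell)+\beta m(\ell)\ge0$. In particular, $\mu(\ell,\alpha,\beta)\geq0$ is equivalent to \eqref{test}.
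\end{lemma}
\begin{proof}
We have
\[
\nu(m'm_*-mm_*')(t)=(\mu-\lambda)\int_0^tmm_*\,dy.
\]
At $t=\ell$ the left side equals $m_*(\ell)\big(\nu m'(\ell)+\beta m(\ell)\big)$. If $\mu\ge\lambda$, then $m/m_*$ is nondecreasing as long as $m>0$. Hence $m$ stays positive, and the inequality at $\ell$ follows. The converse follows from the identity at $t=\ell$. For $\lambda=0$ we have $m(t)=1+\alpha t/\nu$, which gives \eqref{test}.
\end{proof}

With $\ell,\alpha,\beta$ as in \eqref{lab}, define
\begin{equation}\label{Lam}
\Lambda_\theta=\inf_{(p,q)\ \rm linked}\mu(\ell,\alpha,\beta)\in[-\infty,\infty),\qquad\Lambda=\min\{\Lambda_1,\Lambda_{-1}\}.
\end{equation}
The criterion of the introduction says that $\Lambda\ge0$. Since $\kappa_{\pm1}\le\kappa_0$, we have $\Lambda_{\pm1}\le\Lambda_0$.

\section{Stabilization results}
If $Dv=0$, the interior values of $U$ disappear from \eqref{weak}. We therefore look for a weight that is constant along chords.

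\begin{lemma}\label{weight}
Let $\theta\in\{-1,0,1\}$ and $\Lambda_\theta\ge0$. Then there are a Lipschitz function $\phi=\phi_\theta>0$ on $\Ob$ and a bounded measurable function $\gamma=\gamma_\theta$ on $\dO$ with the following properties.
\begin{enumerate}
\item[(a)] $D\phi=0$, and $\cM=-\nu\phi_{yy}-\Lambda_\theta\phi$ is a finite nonnegative measure on $\Omega$.
\item[(b)] $\gamma+\kappa_\theta\ge0$ everywhere on $\dO$, and $\gamma=0$ wherever $n_y=0$.
\item[(c)] For all $v\in H^1(\Omega)\cap C(\Ob)$,
\begin{equation}\label{green}
\nu(\nabla\phi,\nabla v)=\Lambda_\theta(\phi,v)+\int_\Omega v\,d\cM+\langle\gamma\phi,v\rangle.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\lambda=\Lambda_\theta$ and $\kappa=\kappa_\theta$. By Lemma \ref{geo}, every lower or upper point belongs to a linked pair, so $\kappa$ is finite at such points. For a lower point $p$, let $\rho_p$ solve the Riccati equation
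\begin{equation}\label{ric}
\rho_p'=-\rho_p^2-\frac\lambda\nu,\qquad\nu\rho_p(y(p))=\frac{\kappa(p)}{|n_y(p)|}.
\end{equation}
Up to a translation, $\rho_p=m'/m$ with $m$ as in Lemma \ref{sturm}. Hence, if $(p,q)$ is linked, $\rho_p$ exists on $[y(p),y(q)]$. It is nonincreasing, and Lemma \ref{sturm} gives
\begin{equation}\label{squeeze}
-\frac{\kappa(q)}{n_y(q)}\le\nu\rho_p\le\frac{\kappa(p)}{|n_y(p)|}\qquad\text{on }[y(p),y(q)].
\end{equation}
For $P\in\Omega$ define
\[
\rho(P)=\inf\{\rho_p(y(P)):\ p\text{ is a lower point and }p\prec P\}.
\]
If $p\prec P\prec q$, then $(p,q)$ is linked. Therefore \eqref{squeeze} yields
\begin{equation}\label{squeeze2}
-\frac{\kappa(q)}{n_y(q)}\le\nu\rho(P)\le\frac{\kappa(p)}{|n_y(p)|}\qquad\text{whenever }p,q\in\dO,\ p\prec P\prec q.
\end{equation}
Since $\kappa$ is bounded above, Lemma \ref{geo} shows that $\rho$ is bounded.

The set of lower points $p\prec P$ does not change when $P$ moves along a chord, so $\rho$ is constant on chords. This set can only grow when $P$ moves vertically upwards. Taking a minimizing sequence at $P$, we see that just above $P$ the function $\rho$ is at most the solution of the Riccati equation that starts from $\rho(P)$. Thus $\rho$ is locally a nonincreasing function of $y$, and
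\begin{equation}\label{ric2}
\rho_y\le-\rho^2-\frac\lambda\nu
\end{equation}
holds almost everywhere. The singular part of $\rho_y$ is nonpositive, so \eqref{ric2} also holds in the sense of measures.

The bounded field $\rho\nabla y$ is curl free, and $\Omega$ is simply connected. Hence $\rho\nabla y=\nabla\psi$ for a Lipschitz function $\psi$ on $\Ob$. Put $\phi=e^\psi$. Then $D\phi=0$, and \eqref{ric2} gives
\[
\cM=-\phi\,(\nu\rho_y+\nu\rho^2+\lambda)\ge0.
\]

At a boundary point with $n_y\ne0$, define $\rho$ as its limit along the vertical line, and put $\gamma=\nu\rho n_y$. Put $\gamma=0$ where $n_y=0$. By \eqref{squeeze2}, $\kappa\ge-\gamma\ge-C|n_y|$ on the dense set $\{n_y\neq0\}$. Upper semicontinuity then gives $\kappa\ge0$ where $n_y=0$. This proves (b).

Almost every vertical line meets $\dO$ transversally, in finitely many points. For $v\in C^1(\Ob)$ with $v\ge0$, integrate $\nu\phi_yv_y$ by parts on these lines. Then integrate in $\xi$, using $|d\xi|=|n_y|\,d\Gamma$ on $\dO$. This gives \eqref{green}. The choice $v=1$ shows that $\cM$ is finite, and (c) follows by linearity and density.
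\end{proof}

\begin{lemma}\label{smooth}
Let $\theta=\pm1$, $\Lambda_\theta\ge0$ and $U\in\cS_a$, and let $w\ge0$ solve $(P_\theta)$. Then $w$ is global and bounded, and for $t>s\ge0$,
\begin{align}
(w(t),\phi_\theta)&\le e^{-\Lambda_\theta(t-s)}(w(s),\phi_\theta),\label{L1}\\
\norm{w(t)}_{L^\infty}&\le C\Big(1+\frac1{t-s}\Big)\norm{w(s)}_{L^1}.\label{Linf}
\end{align}
\end{lemma}
\begin{proof}
Take $v=\phi=\phi_\theta$ in \eqref{weak} and use \eqref{green}. This gives
\begin{equation}\label{lyap}
\frac d{dt}(w,\phi)=-\Lambda_\theta(w,\phi)-\int_\Omega w\,d\cM-\big\langle(\gamma+K(\cdot,\theta w))\phi,w\big\rangle.
\end{equation}
Each term on the right is nonpositive, so \eqref{L1} holds on the existence interval $[0,T)$.

For \eqref{Linf} we use the Moser--Alikakos iteration \cite{Ali}. Let $r=2^k$ with $k\ge1$. Test \eqref{weak} with $w^{r-1}$, and put $v=w^{r/2}$ and $Y=\norm{v}^2$. Since $(w^2,D(w^{r-1}))=\frac{r-1}{r+1}\langle b,w^{r+1}\rangle$, we obtain
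\[
\frac1rY'+\frac{4\nu(r-1)}{r^2}\norm{\nabla v}^2=\frac{2(r-1)}r(Uv,Dv)-\langle J,v^2\rangle,
\]
where
\[
J=K(\cdot,\theta w)-\frac{r-1}{r+1}\,\frac{\theta bw}2=\frac2{r+1}K(\cdot,\theta w)+\frac{r-1}{r+1}\big(G(\cdot,\theta w)+ba\big).
\]
As $K(\cdot,\theta w)\ge-\gamma$ and $G>0$, we have $J\ge-C$ with $C$ independent of $r$ and $w$. The trace inequality and Young's inequality now give
\[
Y'+\nu\norm{v}_{H^1}^2\le Cr^2Y.
\]
Let $\tau>0$ with $s+\tau<T$. For $k\ge0$ put $t_k=s+\tau(1-2^{-k})$ and $M_k=\sup_{t_k\le t<T}\int_\Omega w^{2^k}dx$. By \eqref{L1}, $M_0\le C\norm{w(s)}_{L^1}$. By Nash's inequality, $Y'\le Cr^2Y-cM_{k-1}^{-2}Y^2$ for $t>t_{k-1}$. Therefore $Y(t)\le CM_{k-1}^2\big(r^2+(t-t_{k-1})^{-1}\big)$, and so
\[
M_k\le C(1+\tau^{-1})4^kM_{k-1}^2.
\]
Iterating, we find $M_k^{2^{-k}}\le C(1+\tau^{-1})M_0$ for all $k$. Letting $k\to\infty$ proves \eqref{Linf}. In particular $w$ is bounded, and $T=\infty$.
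\end{proof}

\begin{lemma}\label{conv}
Under the assumptions of Lemma \ref{smooth}, $\norm{w(t)}_{L^\infty}\to0$ as $t\to\infty$. Moreover, $\norm{w(t)}_{L^\infty}\le Ce^{-\Lambda_0t}$, where $C$ also depends on $w_0$.
\end{lemma}
\begin{proof}
The orbit of $w$ is relatively compact in $C(\Ob)$, and $(w(t),\phi_\theta)$ decreases to a limit. We follow LaSalle's argument. Suppose that $w(t)$ has a nonzero limit point as $t\to\infty$, and let $\bar w$ be the solution starting from it. By continuous dependence, $(\bar w(t),\phi_\theta)$ is constant. Also $\bar w(1)>0$ on $\Ob$. Hence \eqref{lyap} forces
\[
\Lambda_\theta=0,\qquad\cM=0,\qquad\gamma_\theta+K(\cdot,\theta\bar w(1))=0\quad\text{a.e. on }\dO.
\]
It follows that $\phi_\theta=c_1+c_2y$ for some real $c_1,c_2$, and \eqref{green} gives $\gamma_\theta\phi_\theta=\nu c_2n_y$ a.e. By continuity,
\[
\nu c_2n_y+K(\cdot,\theta\bar w(1))\,\phi_\theta=0\qquad\text{everywhere on }\dO.
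\]
At a highest and at a lowest point of $\Ob$ we have $b=0$, so $K=G>0$. There $n_y=1$ and $n_y=-1$, respectively. Thus $c_2<0$ and $c_2>0$, a contradiction. This proves the convergence.

For the rate we may assume $\Lambda_0>0$. Put $V(t)=(w(t),\phi_0)$. Since $\gamma_0+K(\cdot,0)\ge0$ and $K$ is locally Lipschitz, \eqref{weak}, \eqref{green} and \eqref{Linf} give
\[
V'(t)\le-\Lambda_0V(t)+C\norm{w(t)}_{L^\infty}^2,\qquad\norm{w(t)}_{L^\infty}\le CV(t-1).
\]
Fix $\lambda\in(\Lambda_0/2,\Lambda_0)$ and $\epsilon>0$ with $\epsilon e^\lambda<\Lambda_0-\lambda$. As $w(t)\to0$, there is $t_0\ge1$ such that $V'(t)\le-\Lambda_0V(t)+\epsilon V(t-1)$ for $t\ge t_0$. Choose $A$ with $V(t)<Ae^{-\lambda t}$ on $[0,t_0]$. At a first time of equality we would have $V'<-\lambda Ae^{-\lambda t}$, which is impossible. Hence $V(t)<Ae^{-\lambda t}$ for all $t$. Then $V'\le-\Lambda_0V+Ce^{-2\lambda t}$ with $2\lambda>\Lambda_0$, so $V(t)\le Ce^{-\Lambda_0t}$. The bound for $\norm{w(t)}_{L^\infty}$ follows.
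\end{proof}

\section{Unfavourable steady states}
Fix $\theta\in\{-1,0,1\}$ and $\lambda\ge0$, and write
\[
\cN_Uz=-\nu\Delta z+D\Big(Uz+\frac\theta2z^2\Big)-\lambda z,\qquad\cB z=\nu\,\partial_nz+G(x,\theta z)z.
\]
When $\Lambda_\theta<\lambda$, we shall find $U\in\cS_a$ and $z\in C^\infty(\Ob)$ with
\begin{equation}\label{sub}
z>0\ \text{ and }\ \cN_Uz<0\quad\text{on }\Ob,\qquad\cB z<0\quad\text{on }\dO.
\end{equation}
For smooth functions $f$ and $g$, write $f\sim g$ if they have the same integral over every chord. Note that $Df\sim0$ if $f=0$ on $\dO$. A change of $U$ inside $\Omega$ redistributes $\cN_Uz$ along each chord. The next lemma uses this freedom to reduce \eqref{sub} to a statement about chord integrals.

\begin{lemma}\label{realize}
Let $U_0\in\cS_a$, $0\le\sigma\in C^\infty(\dO)$ and $R_0\in C^\infty(\Ob)$, with $R_0\le0$ and $R_0\not\equiv0$. Suppose that for all small $h>0$ there is $z_h\in C^\infty(\Ob)$ such that
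\begin{equation}\label{approx}
z_h\ge-Ch,\qquad\cN_{U_0}z_h\sim R_0,\qquad z_h=\sigma\ \text{ and }\ \cB z_h=0\ \text{ on }\dO,
\end{equation}
with $C$ independent of $h$. Then \eqref{sub} holds for some $U\in\cS_a$ and $z\in C^\infty(\Ob)$.
\end{lemma}
\begin{proof}
\emph{Step 1: strict inequalities on average.} Choose an open disc $B$ with $\overline B\subset\Omega$ and $R_0<0$ on $\overline B$. Let $\eta$ be the Fursikov--Imanuvilov function of $B$, and put $Z=e^{k\eta}$. Fix one member $z_*$ of the family $(z_h)$. Let $L$ be a Lipschitz constant of $s\mapsto G(x,\theta s)s$ on $[0,\max\sigma+1]$, uniform in $x$. For large $k$,
\[
A:=-\nu\Delta Z+D\big((U_0+\theta z_*)Z\big)-\lambda Z=\big(-\nu k^2|\nabla\eta|^2+O(k)\big)Z<0\quad\text{on }\Ob\setminus B,
\]
and $\nu\,\partial_nZ+LZ<0$ on $\dO$. Fix such a $k$. Next fix $\delta>0$ so small that $\delta Z\le1$ and
\[
R:=R_0+\delta A+\theta\delta^2ZDZ<0\qquad\text{on }\Ob.
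\]
Neither $k$ nor $\delta$ depends on $h$. We can therefore fix $h$ so small that $\tilde z=z_h+\delta Z>0$ on $\Ob$. On the boundary, $\cB\tilde z\le\delta(\nu\,\partial_nZ+LZ)<0$. Since $z_h-z_*$ vanishes on $\dO$,
\[
\cN_{U_0}\tilde z=\cN_{U_0}z_h+\delta A+\theta\delta D\big((z_h-z_*)Z\big)+\theta\delta^2ZDZ\sim R.
\]

\emph{Step 2: choice of the steady state.} Suppose that $v\in L^{4/3}(\Omega)$ and $\int_\Omega v\,DQ\,dx=0$ for all $Q\in C_c^\infty(\Omega)$. Then, on almost every horizontal line, $v$ is constant along each chord. Hence $v$ annihilates $R-\cN_{U_0}\tilde z$. By the Hahn--Banach theorem, there are $Q_j\in C_c^\infty(\Omega)$ such that
\[
e_j:=\cN_{U_0}\tilde z+DQ_j-R\to0\qquad\text{in }L^4(\Omega).
\]
Let $g_j\in C^\infty(\Ob)$ solve $-\nu\Delta g_j+g_j=-e_j$ with $\partial_ng_j=0$. Then $g_j\to0$ in $W^{2,4}(\Omega)$, and hence in $C^1(\Ob)$. For large $j$, the function $z=\tilde z+g_j$ is positive and $\cB z<0$. Put
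\[
U=U_0+Q_j/z.
\]
This function is smooth and equals $U_0$ near $\dO$, so $U\in\cS_a$. Finally,
\[
\cN_Uz=\cN_{U_0}z+DQ_j=R-(1+\lambda)g_j+D\Big((U_0+\theta\tilde z)g_j+\frac\theta2g_j^2\Big).
\]
The right side tends to $R$ uniformly, so it is negative on $\Ob$ for large $j$.
\end{proof}

\begin{lemma}\label{construct}
If $\Lambda_\theta<\lambda$, then \eqref{sub} holds for some $U\in\cS_a$ and $z\in C^\infty(\Ob)$.
\end{lemma}
\begin{proof}
By \eqref{kappa} and \eqref{Lam}, there are a linked pair $(p,q)$ and amplitudes $s_p,s_q>0$ such that
\[
\mu:=\mu(\ell,\alpha,\beta)<\lambda,\qquad\text{where now}\quad\alpha=\frac{K(p,\theta s_p)}{|n_y(p)|},\quad\beta=\frac{K(q,\theta s_q)}{|n_y(q)|}.
\]
This inequality survives small perturbations. By (A1) we may thus assume that $n_\xi\neq0$ at $p$ and $q$. We may also replace $G$ by a slightly larger smooth function, since \eqref{sub} for the larger gain implies \eqref{sub} for $G$. Write $y_p=y(p)$ and $y_q=y(q)$, and let $m_*>0$ be the eigenfunction \eqref{robin}, translated to $[y_p,y_q]$. We verify the hypotheses of Lemma \ref{realize} for an arbitrary $U_0\in\cS_a$.

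\smallskip
\emph{Step 1: a family of chords joining $p$ to $q$.} In a small rectangle centred at $p$, much wider than it is high, $\Omega$ lies on one side of a graph $\xi=f(y)$ that stays away from the vertical sides. One vertical side then lies in $\Omega$. Take a staircase from $p$ to $q$. Replace its initial piece inside the rectangle by this side, followed by a piece of the top side. Do the same at $q$, and smooth the resulting staircase, which is a compact subset of $\Omega$.

This gives an open interval $I\supset[y_p,y_q]$ and a smooth graph $\xi=X(y)$, $y\in\overline I$, contained in $\Omega$. Let $\Sigma$ be the union of the chords through the points $(X(y),y)$, $y\in I$. It contains one chord at each height $y\in I$, and it contains all points of $\Omega$ near $p$ and $q$. Put $\omega(\xi,y)=\omega_0(\xi-X(y))$. Here $0\le\omega_0\in C_c^\infty(\mathbb{R})$ has integral $1$, and its support lies in an interval $[-r_0,r_0]$ so short that the tube $\{|\xi-X(y)|\le r_0,\ y\in\overline I\}$ lies in $\Omega$.

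\smallskip
\emph{Step 2: the boundary values.} For $i\in\{p,q\}$ and small $\epsilon>0$, choose $\sigma_i\in C^\infty(\dO)$ with $0\le\sigma_i\le s_i$ as follows. It equals $s_i$ on the arc centred at $i$ of length
\[
\frac{\epsilon\,m_*(y_i)}{s_i\,|n_y(i)|},
\]
and it vanishes at distance more than $\epsilon^2$ from this arc. Since $y$ is a coordinate on $\dO$ near $p$ and $q$, there are $N_i,H_i\in C_c^\infty(I)$ such that, for all continuous $\zeta=\zeta(y)$,
\[
\int N_i\zeta\,dy=\langle\sigma_in_y,\zeta\rangle,\qquad\int H_i\zeta\,dy=\langle K(\cdot,\theta\sigma_i)\sigma_i,\zeta\rangle.
\]
We have $N_p\le0\le N_q$ and $|H_i|\le C_1|N_i|$, with $C_1$ independent of $\epsilon$. As $\epsilon\to0$, the supports of $N_i$ and $H_i$ shrink to $y_i$, and in the sense of measures
\begin{equation}\label{dirac}
\begin{aligned}
\epsilon^{-1}N_p&\to-m_*(y_p)\delta_{y_p},&\qquad\epsilon^{-1}H_p&\to\alpha m_*(y_p)\delta_{y_p},\\
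\epsilon^{-1}N_q&\to m_*(y_q)\delta_{y_q},&\epsilon^{-1}H_q&\to\beta m_*(y_q)\delta_{y_q}.
\end{aligned}
\end{equation}
Put $\sigma=\sigma_p+\sigma_q$, $N=N_p+N_q$ and $H=H_p+H_q$.

\smallskip
\emph{Step 3: the mass on each chord.} Let $S$ solve $-\nu S''=\mu S$ with $S(0)=0$ and $S'(0)=1$. Define
\begin{align*}
m_p(y)&=\int_{-\infty}^y\Big(\frac1\nu S(y-t)H_p(t)-S'(y-t)N_p(t)\Big)dt,\\
m_q(y)&=\int_y^\infty\Big(\frac1\nu S(t-y)H_q(t)+S'(t-y)N_q(t)\Big)dt.
\end{align*}
Differentiating twice gives
\begin{equation}\label{ode}
-\nu m_i''-\nu N_i'+H_i=\mu m_i,\qquad i\in\{p,q\}.
\end{equation}
Fix $\tau\in(0,\ell/3)$ with $\nu S'\ge C_1|S|$ on $[0,2\tau]$. For small $\epsilon$, the integrand of $m_p(y)$ is then nonnegative when $y\le y_p+\tau$, and that of $m_q(y)$ is nonnegative when $y\ge y_q-\tau$. By \eqref{dirac} and \eqref{robin},
\[
\epsilon^{-1}m_p\to m_*(y_p)\Big(\frac\alpha\nu S+S'\Big)(\cdot-y_p)=m_*\qquad\text{in }C^2([y_p+\tau,y_q]).
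\]
In the same way, $\epsilon^{-1}m_q\to m_*$ in $C^2([y_p,y_q-\tau])$. Hence, for small $\epsilon$, $m_p\ge0$ on $(-\infty,y_q]$ and $m_q\ge0$ on $[y_p,\infty)$.

Let $I_0$ be the middle third of $[y_p,y_q]$. Take a smooth $\chi:\mathbb{R}\to[0,1]$ equal to $1$ below $I_0$ and to $0$ above $I_0$. Then $m=\chi m_p+(1-\chi)m_q$ is nonnegative and belongs to $C_c^\infty(I)$. By \eqref{ode},
\begin{align*}
F&:=\nu m''+\nu N'-H+\lambda m\\
&\phantom{:}=(\lambda-\mu)m+2\nu\chi'(m_p-m_q)'+\nu\chi''(m_p-m_q).
\end{align*}
The last two terms are $o(\epsilon)$ and are supported in $I_0$, where $m\ge c\epsilon$. We now fix $\epsilon$ so small that $F\ge0$ everywhere and $F>0$ on $I_0$. Note that $F\in C_c^\infty(I)$.

\smallskip
\emph{Step 4: extension to $\Omega$.} Let $d$ be the distance to $\dO$, and extend functions on $\dO$ constantly along the normals. Take $\chi_0\in C_c^\infty([0,1))$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $0$. For small $h$, put
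\[
E_h=\sigma\Big(1+\frac d\nu\,G(\cdot,\theta\sigma)\Big)\chi_0(d/h)\ge0.
\]
Then $E_h=\sigma$ and $\cB E_h=0$ on $\dO$, and $E_h$ is supported near $p$ and $q$. Let $M_h(y)$ be the integral of $E_h$ over the chord of $\Sigma$ at height $y$. Since $n_\xi\neq0$ near $p$ and $q$, we have $M_h\in C_c^\infty(I)$ and $0\le M_h\le Ch$. Define
\[
z_h=E_h+\big(m(y)-M_h(y)\big)\,\omega,\qquad R_0=-F(y)\,\omega.
\]
Then $z_h\ge-Ch$, and $z_h=E_h$ near $\dO$. The support of $z_h$ in $\Omega$ lies in $\Sigma$, and its integral over the chord of $\Sigma$ at height $y$ is $m(y)$. On the boundary,
\[
-\nu\,\partial_nz_h+b\Big(a\sigma+\frac\theta2\sigma^2\Big)=K(\cdot,\theta\sigma)\sigma.
\]
So Green's formula gives, for every smooth $\zeta=\zeta(y)$,
\begin{align*}
(\cN_{U_0}z_h,\zeta)&=\langle K(\cdot,\theta\sigma)\sigma,\zeta\rangle+\nu\langle\sigma n_y,\zeta'\rangle-(z_h,\nu\zeta''+\lambda\zeta)\\
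&=\int(H-\nu N'-\nu m''-\lambda m)\zeta\,dy=(R_0,\zeta).
\end{align*}
Both $\cN_{U_0}z_h$ and $R_0$ vanish on $\Omega\setminus\Sigma$, and $\Sigma$ has at most one chord at each height. Hence $\cN_{U_0}z_h\sim R_0$. Thus \eqref{approx} holds, and Lemma \ref{realize} applies.
\end{proof}

\subsection{The criterion and the optimal decay rate}
We write $w^\pm=\max\{\pm w,0\}$.

\begin{theorem}\label{main}
Under the assumptions {\bf(A1)} and {\bf(A2)}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $U\in\cS_a$ and every $w_0\in C(\Ob)$, the solution of \eqref{w1}--\eqref{w2} is global and $\norm{w(t)}_{L^\infty}\to0$ as $t\to\infty$.
\item[(ii)] For $\theta=\pm1$ and every linked pair, the numbers \eqref{lab} are finite and satisfy \eqref{test}. Equivalently, $\Lambda\ge0$.
\item[(iii)] There are positive Lipschitz functions $\phi_1,\phi_{-1}$ on $\Ob$, constant along chords, such that
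\[
V(w)=(w^+,\phi_1)+(w^-,\phi_{-1})
\]
is nonincreasing along every solution of \eqref{w1}--\eqref{w2}, for every $U\in\cS_a$.
\end{enumerate}
\end{theorem}
\begin{proof}
The two forms of (ii) agree by Lemma \ref{sturm}. Assume (ii), and take $\phi_{\pm1}$ from Lemma \ref{weight}. Let $w$ be a solution and let $s$ be a time in its existence interval. Let $w_{\pm1}\ge0$ solve $(P_{\pm1})$ with data $w^\pm(s)$ at time $s$. By comparison,
\begin{equation}\label{sandwich}
-w_{-1}\le w\le w_1\qquad\text{for }t\ge s.
\end{equation}
Lemmas \ref{smooth} and \ref{conv} now give (i). By \eqref{L1} we also have
\begin{equation}\label{Vdecay}
V(w(t))\le(w_1(t),\phi_1)+(w_{-1}(t),\phi_{-1})\le e^{-\Lambda(t-s)}V(w(s)),
\end{equation}
which gives (iii).

Suppose that (ii) fails, so that $\Lambda_\theta<0$ for $\theta=1$ or $\theta=-1$. Lemma \ref{construct} with $\lambda=0$ provides $U\in\cS_a$ and a positive, strict, stationary subsolution $z$ of $(P_\theta)$. The solution of \eqref{w1}--\eqref{w2} with $w_0=\theta z$ satisfies $\theta w(t)\ge z$ as long as it exists. Hence (i) fails. Since $z$ is not a solution of $(P_\theta)$, we have $\theta w(t)\not\equiv z$ for some $t$. Then $V(w(t))>V(w_0)$ for any positive weights, so (iii) fails too.
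\end{proof}

\begin{theorem}\label{rate}
Assume {\bf(A1)}, {\bf(A2)} and $\Lambda\ge0$. Then the solutions of \eqref{w1}--\eqref{w2} with $U\in\cS_a$ and $w_0\in C(\Ob)$ have the following properties.
\begin{enumerate}
\item[(a)] There is $C_0$, independent of $U$ and $w_0$, such that
\[
\norm{w(t)}_{L^1}\le C_0e^{-\Lambda t}\norm{w_0}_{L^1}.
\]
\item[(b)] There is $C$, depending on $U$ and $w_0$, such that
\[
\norm{w(t)}_{L^\infty}+\norm{v_2(t)}_{L^\infty(\dO)}\le Ce^{-\Lambda_0t}.
\]
\item[(c)] The exponent $\Lambda_0$ is optimal. For every $\lambda>\Lambda_0$, there is $U\in\cS_a$ such that each solution with $w_0>0$ on $\Ob$ satisfies $w(x,t)\ge ce^{-\lambda t}$ on $\Ob\times[0,\infty)$, for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The weights $\phi_{\pm1}$ do not depend on $U$, so (a) follows from \eqref{Vdecay}. Part (b) follows from \eqref{sandwich}, Lemma \ref{conv} and $\nu v_2=-G(x,w)w$.

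For (c), take $U$ and $z$ from Lemma \ref{construct} with $\theta=0$, and put $\underline w=\delta e^{-\lambda t}z$. With $\cN_U$ and $\cB$ formed for $\theta=0$,
\begin{align*}
\underline w_t-\nu\Delta\underline w+D\Big(U\underline w+\frac12\underline w^2\Big)&=\delta e^{-\lambda t}\big(\cN_Uz+O(\delta)\big),\\
\nu\,\partial_n\underline w+G(x,\underline w)\underline w&=\delta e^{-\lambda t}\big(\cB z+O(\delta)\big),
\end{align*}
uniformly for $t\ge0$. For small $\delta>0$, both expressions are negative and $\delta z\le w_0$. Hence $w\ge\underline w$.
\end{proof}

\begin{remark}
The proof of \eqref{Vdecay} does not use that $U$ is independent of time. Let $U(x,t)$ be a smooth solution of the uncontrolled equation with a time dependent force, and suppose that $U(\cdot,t)\in\cS_a$ for all $t$. Then Theorem \ref{rate}(a) holds for $w=u-U$ with the same constants. Thus a law that stabilizes each member of $\cS_a$ separately keeps all such trajectories stable in $L^1$, however fast they vary.
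\end{remark}

\begin{remark}
Simple connectivity was used only to find the potential $\psi$ in Lemma \ref{weight}. On a domain with holes that satisfies the rest of (A1), condition (ii) is still necessary for (i). We do not claim that it is sufficient there.
\end{remark}

\section{Examples}
If $K\ge0$, then \eqref{test} holds. Conversely, by Lemma \ref{weight}(b), the criterion forces $K(x,\cdot)\ge0$ wherever $n_y(x)=0$. In particular, at a point $p_0$ where $\xi$ is minimal on $\Ob$ we have $b=-\sqrt2$, and the criterion requires
\begin{equation}\label{nec}
G(p_0,s)\ge\sqrt2\,a(p_0)+\frac s{\sqrt2}\qquad\text{for all }s\ge0.
\end{equation}

\begin{example}[Linear and cubic laws]
A gain that is independent of $s$ violates \eqref{nec}. Hence no linear local law, however large its gain, globally stabilizes all of $\cS_a$. This holds for every $a$, including $a=0$.

Next let $k_0>0$ and $k_1,k_2\ge0$, and consider
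\[
\nu v_2=-\big(k_0+k_1|U|+k_2w^2\big)w.
\]
This law globally stabilizes every smooth steady state, whatever its boundary values, if and only if
\[
k_1\ge\sqrt2\qquad\text{and}\qquad k_0k_2\ge\frac18.
\]
Indeed, these inequalities give $K\ge0$, because $|b|\le\sqrt2$. Conversely, \eqref{nec} with $s=0$ and large $a$ gives the first inequality, and \eqref{nec} with $a=0$ gives the second. The thresholds depend neither on $\nu$ nor on the domain satisfying (A1).
\end{example}

\begin{example}[The law \eqref{KPlaw}]
Here minimizing over $s$ gives $\kappa_{\pm1}\ge\nu+7c_0/16$, and $\kappa_0=c_0+\nu+2|a|+ba\ge c_0+\nu$. Let $W=\max_{\Ob}y-\min_{\Ob}y$. For $k>0$,
\[
\mu(\ell,k,k)=\nu\tau^2,\qquad\text{where}\quad\nu\tau\tan(\tau\ell/2)=k,\quad0<\tau<\pi/\ell,
\]
and this number decreases as $\ell$ grows. Consequently
\[
\Lambda\ge\mu\Big(W,\nu+\frac{7c_0}{16},\nu+\frac{7c_0}{16}\Big)>0,\qquad\Lambda_0\ge\mu(W,c_0+\nu,c_0+\nu).
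\]
If $\Omega$ is convex, its lowest and highest points are linked, and $|n_y|=1$ at both. The bound for $\Lambda_0$ is then an equality whenever $a$ vanishes at these two points. So on a convex domain satisfying (A1), the best exponent valid for all smooth steady states is exactly $\mu(W,c_0+\nu,c_0+\nu)$.

On the unit disc with $\nu=0.1$ and $c_0=1$, this exponent is about $0.21$. The exponent used in the lemmas of \cite{KP} for small steady states is $\nu/4=0.025$.
\end{example}

\begin{example}[Net inflow]
Let $\Omega$ be the unit disc, so that $n_y=y$. Take $G(x,s)=k+|s|/\sqrt2$ with $k>0$, and let $a=0$ on the upper half circle. Then $\kappa_\theta=k+ba$ for each $\theta$, and $\beta=k/y(q)>0$ at every upper point $q$.

Condition \eqref{test} holds if $\alpha\ge0$. If $\alpha<0$, it reads $\nu/|\alpha|\ge\ell+\nu/\beta$, and it is most restrictive when $y(q)=1$. Hence every $U\in\cS_a$ is globally stabilized if and only if
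\[
k+ba\ge-\frac{\nu|y|}{1+|y|+\nu/k}\qquad\text{on the lower half circle}.
\]
In particular, $k+ba$ may be negative on an arc. Small positive perturbations then gain mass through that arc, and yet no steady state in $\cS_a$ can keep them from decaying.
\end{example}

\end{document}
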